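# Tight Bounds on the Incompatibility of Efficiency and Kelly-Strategyproofness for Many Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandl, Brandt, Eberl, and Geist showed that, with weak preferences and at least four agents and four alternatives, no anonymous and neutral randomized voting rule is efficient and strategyproof with respect to stochastic dominance. We keep their notion of efficiency and weaken strategyproofness to Kelly-strategyproofness, under which a lie only counts if its worst possible result is at least as good as the best possible result of telling the truth. We show that, with at least nine alternatives, every rule satisfying these two axioms has a decisive coalition of at most four agents. With at least six alternatives and five agents, no such rule is anonymous. Neither theorem assumes neutrality. The best previous bounds, proved by Brandt for five or more alternatives, were six agents in both cases. Our numbers of agents are optimal: for arbitrarily many alternatives, we construct rules satisfying both axioms that have five agents and no decisive triple, or four agents and are anonymous and neutral.

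## 1 Introduction

A voting rule should not select outcomes that can be improved at nobody's expense, and it should not reward agents for lying. For deterministic rules, these demands lead to dictatorship [Gibbard 1973; Satterthwaite 1975]. For *social decision schemes (SDSs)*, which return lotteries over the alternatives, Gibbard [1977] showed that they lead to random dictatorship. His theorem assumes strict preferences and a demanding notion of strategyproofness.

When agents may be indifferent between alternatives, much less is needed for a negative result. Brandl et al. [2018] count a change of the lottery as an improvement only if it raises expected utility for every utility function consistent with the agent's ranking. Using an SMT solver, they proved that the resulting notions of efficiency and strategyproofness are incompatible with anonymity and neutrality for four or more agents and alternatives. They asked whether neutrality can be dropped and whether the other axioms can be weakened.

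Brandt [2026] answered both questions. He replaced strategyproofness with the far weaker condition of Kelly [1977], which only looks at the alternatives that receive positive probability. For at least five alternatives, he showed that some coalition of at most six agents is decisive and that anonymity is impossible for six or more agents.

We determine the optimal values of these two numbers when there are sufficiently many alternatives. With nine or more alternatives, four agents are decisive, and three need not be. With six or more alternatives, anonymity is possible if and only if there are at most four agents.

The proofs are by hand. The main new idea is to give two groups of agents opposite preferences over copies of the same alternatives. The other agents then face an efficient and strategyproof rule of their own, and we compare the distribution of power in that rule with the original one.

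## 2 The Model

Let $A$ be a set of $m\ge 3$ alternatives and $N=\{1,\dots,n\}$ a set of agents. Agent $i$ reports a complete and transitive relation $\succsim_i$ on $A$, and a *profile* $R$ lists one relation per agent. We write a relation as the list of its indifference classes from best to worst, where $*$ is the class of all alternatives not mentioned, if there are any. Thus $\{a,b\},c,*$ has *top class* $\{a,b\}$ and second class $\{c\}$. The last class is the *bottom class*.

### 2.1 Social Decision Schemes

An SDS $f$ maps every profile to a lottery over $A$. We write $F(R)$ for the support of $f(R)$ and call it the *outcome*. An SDS is *anonymous* if it is invariant under all permutations of the agents, and *equitable* if it is invariant under some transitive group of such permutations. It is *neutral* if it commutes with permutations of the alternatives.

A coalition is *decisive* if $F(R)\subseteq T$ whenever all its members have the same top class $T$. A coalition is *null* if its complement is decisive. Subsets of null coalitions are null, and a coalition and its complement are never both null.

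### 2.2 Efficiency and Strategyproofness

For lotteries $p$ and $q$, write $p\succsim_i^{SD}q$ if $p(\{y: y\succsim_i x\})\ge q(\{y: y\succsim_i x\})$ for all $x\in A$. We say that $p$ *dominates* $q$ if this holds for all agents and $p\succ_i^{SD}q$ for some agent.

**Definition 2.1.** An SDS is *efficient* if it never returns a dominated lottery.

This is the notion of Bogomolnaia and Moulin [2001] used by Brandl et al. If a lottery is efficient, so is every lottery whose support is contained in its support [Aziz et al. 2015]. We can therefore speak of efficient sets. The impossibility proofs use only two consequences:

- $F(R)$ contains no Pareto-dominated alternative.
- If $\frac12a+\frac12b$ dominates $\frac12c+\frac12d$, then $F(R)$ does not contain both $c$ and $d$. We then say that $\{a,b\}$ dominates $\{c,d\}$.

For nonempty sets $X$ and $Y$, write $X\succ_i Y$ if $x\succsim_i y$ for all $x\in X$ and $y\in Y$, with at least one strict preference.

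**Definition 2.2.** An SDS is *Kelly-strategyproof* if $F(R')\succ_i F(R)$ never holds for profiles $R,R'$ that differ only in the report of agent $i$, where $\succsim_i$ is his relation in $R$.

Brandl et al. require *SD-strategyproofness*, which forbids $f(R')\succ_i^{SD}f(R)$. Since $F(R')\succ_iF(R)$ implies $f(R')\succ_i^{SD}f(R)$, their axiom implies Kelly-strategyproofness.

## 3 The Results

Our main result needs no symmetry assumption.

**Theorem 3.1.** *If $m\ge9$, every efficient and Kelly-strategyproof SDS has a decisive coalition of at most four agents.*

The proof also yields the following.

**Corollary 3.2.** *If $m\ge9$ and $n\ge6$, no equitable SDS is efficient and Kelly-strategyproof.*

Under anonymity, fewer agents and alternatives suffice.

**Theorem 3.3.** *If $m\ge6$ and $n\ge5$, no anonymous SDS is efficient and Kelly-strategyproof.*

The numbers of agents in the two theorems cannot be lowered, however many alternatives there are.

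**Theorem 3.4.** *For every $m\ge3$, there are efficient and Kelly-strategyproof SDSs*

1. *for $n\le4$ that are anonymous and neutral, and*
2. *for $n=5$ that have no decisive coalition of three agents.*

Each axiom in Theorem 3.3 is needed. Random serial dictatorship violates only efficiency, the uniform lottery over the Borda winners violates only Kelly-strategyproofness, and serial dictatorship violates only anonymity. The bound $m\ge6$ is optimal as well, because Brandt [2026] found an anonymous rule satisfying both other axioms for $m=n=5$. We do not know whether nine alternatives are needed in Theorem 3.1.

### 3.1 Related Results for SD-Strategyproofness

The theorem of Brandl et al. [2018] was given a shorter proof by Brandt and Lederer [2025]. Brandt [2026, Theorem 4] showed that, for $m\ge4$, every efficient and SD-strategyproof SDS has a decisive coalition of at most three agents. He deduced that no such SDS is equitable for $n\ge4$.

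By Theorem 3.4, neither statement extends to Kelly-strategyproofness for any number of alternatives. Theorems 3.1 and 3.3 show that, given enough alternatives, passing to the weaker axiom costs exactly one agent, both for decisiveness and for anonymity.

### 3.2 Related Results for Kelly-Strategyproofness

Brandt et al. [2022] proved the duality between decisive and nominating coalitions that we use as Lemma 4.2. The closest work is that of Brandt [2026], whose results compare with ours as follows.

| Conclusion | Brandt [2026] | This paper |
|---|---|---|
| Size of a decisive coalition | at most 6, for $m\ge5$ | at most 4, for $m\ge9$ (size optimal) |
| No equitable SDS | $n\ge8$, $m\ge5$ | $n\ge6$, $m\ge9$ |
| No anonymous SDS | $n\ge6$, $m\ge5$ | $n\ge5$, $m\ge6$ (both optimal) |
| An anonymous and neutral SDS for $n=4$ | $m\le5$ | all $m$ |

Brandt also excludes $m=n=5$ when neutrality is assumed in addition to anonymity. Together with his results, ours settle the anonymous case for all $m\ge5$: an anonymous, efficient, and Kelly-strategyproof SDS exists exactly when $n\le4$ or $m=n=5$.

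We build on his method. Lemma 4.5 is a version of his lemma on critical profiles, extended to sets of copies and to outside agents who are not indifferent. Turning such profiles into restrictions on coalitions, and then ordering the agents by strength, are also his ideas. We prove the versions we need. The new parts are Sections 4.3 and 4.5 and the constructions in the Appendix.

## 4 Proving the Results

Throughout this section, $f$ is efficient and Kelly-strategyproof. We first collect tools for showing that a coalition is null. We then prove that among any four groups of agents one is weak in a precise sense, and use this to analyze six groups and five anonymous agents. Theorem 3.4 is proved in the Appendix.

### 4.1 Null Coalitions

When several agents *switch* to new reports, they do so one at a time. The first lemma is standard [cf. Brandt et al. 2022; Brandt 2026].

**Lemma 4.1.** *Suppose some agents switch, the outcome lies in $B$ at every step, and initially it lies in $S\subseteq B$. Then it stays in $S$ in each of the following cases.*

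- (T) *$S$ is the set of best alternatives in $B$ for the new relation of every switching agent.*
- (B) *$S$ is the set of worst alternatives in $B$ for the old relation of every switching agent.*

*Proof.* Consider a step from an outcome $O\subseteq S$ to an outcome $O'\not\subseteq S$. In case (T), $O\succ O'$ for the new relation, so switching back is a manipulation. In case (B), $O'\succ O$ for the old relation, so the step itself is one. ∎

We take $B=A$ unless we say "within $B$". We often apply (T) to agents whose new top classes form a chain under inclusion and all contain the current outcome. If they switch in increasing order of top classes, the outcome stays in the largest of these classes.

The next statement is Lemma 1 of Brandt et al. [2022]. They define decisiveness for identical reports, which is equivalent to our definition by (T).

**Lemma 4.2.** *Consider a Kelly-strategyproof set-valued rule on all profiles of weak preferences over at least three alternatives that never selects Pareto-dominated alternatives. If, at some profile, the members of a coalition report the same relation and the outcome misses its top class, then this coalition is null.*

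**Lemma 4.3.** *Let $K$ and $Y$ be disjoint nonempty coalitions. Fix the reports of all agents outside $K$ so that the members of $Y$ have a common bottom class $W$. Let $\succsim$ have a top class $Z$ disjoint from $W$ and a second class $S\subseteq W$. Suppose that, for some relation $\succsim'$,*

1. *the outcome misses $Z$ whenever each member of $K$ reports $\succsim$ or $\succsim'$, and*
2. *the outcome lies in $S$ when all of them report $\succsim'$.*

*Then $K\cup Y$ is null.*

*Proof.* Let $K$ switch from $\succsim'$ to $\succsim$. By (T) within $A\setminus Z$, the outcome stays in $S$. Now let $Y$ switch to $\succsim$. By (B), the outcome stays in $W$ and thus misses $Z$. Apply Lemma 4.2. ∎

We also need a form of Lemma 4.2 in which some agents keep their reports.

**Lemma 4.4.** *Partition $N$ into nonempty coalitions $Y$ and $J$ and a possibly empty coalition $M$. Let $R$ be a profile in which $Y$ reports $Z,*$ and the top classes of the members of $M$ form a chain. Let $X$ be the smallest of these classes, with $X=A$ if $M=\emptyset$. Suppose that $X\cap Z\neq\emptyset$ and $F(R)\subseteq X\setminus Z$. Let $y\in X$, where $y\notin Z$ if $|X|=2$.*

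*Then the outcome is $\{y\}$ whenever $M$ reports as in $R$ and all members of $J$ have top class $\{y\}$.*

*Proof.* Call the profiles in the conclusion *admissible*. We use induction on $|M|$.

First, the outcome lies in $X$ at every admissible profile. This is trivial if $X=A$. Otherwise, let $M'$ consist of the members of $M$ with top class $X$. The induction hypothesis applies to $Y$, $J\cup M'$, and $M\setminus M'$, since the new smallest class strictly contains $X$. Hence the outcome is $\{y\}$ if the members of $M'$ report $y,*$ instead. By (T), it lies in $X$ when they switch back.

Second, there is an admissible profile with outcome $\{y\}$ in which $y$ is the unique worst element of $X$ for all members of $Y$. If $|X|=2$, start from $R$ and let $J$ switch to $y,*$.

If $|X|\ge3$, fix the reports of $M$ and let the other agents rank $X$ arbitrarily, with $A\setminus X$ as an extra last class. This defines a rule on $X$ to which Lemma 4.2 applies. Starting from $R$, let $J$ switch to $X\setminus Z,\,X\cap Z,\,*$ and then let $Y$ switch to $X\cap Z,\,X\setminus Z,\,*$. By (T) and (B), the outcome misses $Z$. So $J$ is decisive in the rule on $X$, which gives the required profile.

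From this profile, (T) for $J$ and (B) within $X$ for $Y$ extend the outcome $\{y\}$ to all admissible profiles. ∎

### 4.2 Four Blocks

A *frame* consists of four disjoint nonempty coalitions (*blocks*), four disjoint nonempty sets of alternatives (*cells*), and fixed reports for all other agents (*spectators*). We require two properties:

- Alternatives outside the cells lie in the bottom class of every spectator.
- For every alternative $x$ in a cell, each other cell contains an alternative $x'$ such that all spectators are indifferent between $x$ and $x'$.

In a *profile of the frame*, each member of a block ranks the cells in at least two classes. He is indifferent within cells and adds all other alternatives to his bottom class.

The alternatives outside the cells are then Pareto-dominated, so we may regard the outcome as the set of cells it meets. By the second property, both consequences of efficiency in Section 2.2 hold for cells, with domination evaluated by the blocks alone.

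**Lemma 4.5.** *Take a frame and divide its blocks into two pairs of partners. Then the blocks can be named $I,J,K,L$, with $K$ and $L$ partners, and the cells can be named $a,b,c,d$, so that the following holds at some profile of the frame: $I$ has top class $\{a,b\}$, $J$ has top class $\{b,d\}$, $K$ reports $\{a,d\},*$, and the outcome is $\{b\}$.*

We call this profile *critical* and $K$ its *apex*. The apex is null by Lemma 4.2.

*Proof.* Assume there is no critical profile. We first show that the following configuration, a *collision*, cannot occur under any naming in which $K$ and $L$ are partners:

- $K$ has the fixed report $\{a,d\},*$ or $\{a,d\},b,c$, and $L$ has the fixed report $\{b,c\},*$;
- at one profile, $J$ has top class $\{b,d\}$ and $d$ is not selected;
- at another, $I$ has top class $\{a,b\}$ and $a$ is not selected.

In the first profile, let $I$ switch to $\{a,b,c\},d$. By (T), $d$ is still not selected. Nor is $c$, which is Pareto-dominated by $b$. Now let $I$ switch to its reports in the second profile. By (T), the outcome lies in $\{a,b\}$. The symmetric argument reaches the same profile and shows that the outcome lies in $\{b,d\}$. So it is $\{b\}$. Finally, $K$ can switch to $\{a,d\},*$ by (B) within $\{a,b,d\}$, since $c$ remains dominated. The resulting profile is critical.

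Now fix names for the blocks, with $K$ and $L$ partners, and fix a cell $c$. For an ordering $(a,b,d)$ of the other cells, say that $J$ *loses* $(a,b,d)$ if $d$ is not selected at some profile where $K$ reports $\{a,d\},*$, $L$ reports $\{b,c\},*$, and $J$ has top class $\{b,d\}$. Define the same for $I$.

We claim that $J$ loses $(a,b,d)$ or $(b,d,a)$. Consider the following profiles. In each, the listed pair is dominated by the other two cells.

| | $I$ | $J$ | $K$ | $L$ | Dominated |
|---|---|---|---|---|---|
| $R^1$ | $\{a,c\},b,d$ | $\{b,d\},*$ | $\{a,d\},*$ | $\{b,c\},*$ | $\{c,d\}$ |
| $R^2$ | $\{a,c\},b,d$ | $\{b,d\},*$ | $\{a,b\},*$ | $\{c,d\},*$ | $\{a,d\}$ |
| $R^3$ | $\{b,c\},d,a$ | $\{a,d\},*$ | $\{a,b\},*$ | $\{c,d\},*$ | $\{a,c\}$ |

Suppose $J$ does not lose $(a,b,d)$. Then $d\in F(R^1)$, so $c\notin F(R^1)$. If $a\notin F(R^2)$, then $R^1$ and $R^2$ form a collision with $I$ in the role of $K$. Hence $a\in F(R^2)$ and $d\notin F(R^2)$. If $c\notin F(R^3)$, then $R^2$ and $R^3$ form a collision with $L$ in the role of $K$. Hence $c\in F(R^3)$ and $a\notin F(R^3)$, so $J$ loses $(b,d,a)$.

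The rotation $(a,b,d)\mapsto(b,d,a)$ splits the six orderings into two cycles of length three. By the claim, $J$ loses at least four orderings, and by symmetry so does $I$. Thus, for some ordering, $J$ loses $(a,b,d)$ and $I$ loses $(d,b,a)$. This is a collision. ∎

**Lemma 4.6.** *Let $m\ge5$.*

1. *Among any four disjoint nonempty blocks, divided into pairs of partners, there is a null block $Y$ with the following property. If $G$ is null, is disjoint from $Y$, and contains the partner of $Y$ and one further block, then $G\cup Y$ is null.*
2. *Every minimal non-null coalition has at most three members.*
3. *Let $G$ and $H$ be null, and let $I,K\subseteq G\setminus H$ and $J,L\subseteq H\setminus G$ be disjoint and nonempty. Then one of $H\cup I$, $H\cup K$, $G\cup J$, and $G\cup L$ is null.*

*Proof.* (1) Use the elements of a four-element set $U$ as cells, let the spectators report $U,*$, and take $z\notin U$. Let $Y$ be the apex of a critical profile $R$, with cells named as in Lemma 4.5. Given $G$, put $M=N\setminus(G\cup Y)$. By symmetry between $a$ and $d$, we may assume that every member of $M$ has top class $\{a,b\}$ or $U$ in $R$.

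Let $Y$ report $a,z,*$. If $M$ reports $a,*$, the outcome is $\{a\}$ whatever $G$ reports, because $G$ is null. Let $M$ switch to its reports in $R$. By (T), $z$ is not selected, whatever $G$ reports. If $G$ reports $b,*$, the outcome is $\{b\}$ by Lemma 4.4. Lemma 4.3, with the relation $z,b,*$, shows that $G\cup Y$ is null.

(2) If a minimal non-null coalition $P$ has at least four members, partition it into four blocks and apply (1) with $G=P\setminus Y$. This makes $P$ null.

(3) Apply (1) with the pairs of partners $\{I,J\}$ and $\{K,L\}$. ∎

### 4.3 Six Blocks

The following lemma is the core of Theorem 3.1.

**Lemma 4.7.** *If $m\ge9$, then in every partition of $N$ into six nonempty blocks, the union of some two blocks is null.*

*Proof.* Assume otherwise. Choose nine alternatives $a_1,a_2,b_1,b_2,c_1,c_2,d,z_1,z_2$. Let $a=\{a_1,a_2\}$, $b=\{b_1,b_2\}$, $c=\{c_1,c_2\}$, and
$$U=a\cup b\cup c\cup\{d\},\qquad A_1=\{a_1,b_1,c_1,z_1\},\qquad A_2=A\setminus A_1 .$$

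*Step 1: opposed spectators.* For every pair $\pi$ of blocks, let one block of $\pi$ report $A_1,A_2$ and the other report $A_2,A_1$. We call these the *opposed reports* of $\pi$.

The cells $a$, $b$, $c$, and $A\setminus(a\cup b\cup c)$ partition $A$, and each meets both $A_1$ and $A_2$. Together with the other four blocks, they therefore form a frame. Let $\kappa(\pi)$ be the apex of a critical profile of this frame.

Letting the four blocks rank the cells arbitrarily defines a rule on the cells to which Lemma 4.2 applies. In this rule, $\kappa(\pi)$ is null. We obtain the following for every $w\in\{a,b,c\}$.

> (†) If $\pi$ submits its opposed reports and the three blocks outside $\pi\cup\{\kappa(\pi)\}$ report $w,*$, then the outcome lies in $w$, whatever $\kappa(\pi)$ reports.

Indeed, this holds when $\kappa(\pi)$ reports $A\setminus w,\,w$, and (B) extends it to all reports.

*Step 2: there are no disjoint pairs $\pi,\pi'$ with $\kappa(\pi)\in\pi'$ and $\kappa(\pi')\in\pi$.* Suppose there are. Consider the frame with these four blocks, the cells $a,b,c,\{d\}$, and spectators who report $U,*$. Apply Lemma 4.5 with the pairs of partners $\pi$ and $\pi'$ to obtain a critical profile $R$.

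By symmetry, assume that its apex $Y$ belongs to $\pi$. Write $\pi=\{Y,C\}$ and $K=\kappa(\pi)\in\pi'$, and let $M$ be the union of the remaining three blocks. In $R$, two of these have top class $U$. The top class $X$ of the third is a union of two cells. So $|X|\ge3$, and $X$ contains some $w\in\{a,b,c\}$.

Let $W\in\{A_1,A_2\}$ be the top class of $C$ in the opposed reports of $\pi$. It is the bottom class of $Y$. Let $y$ be the element of $w\cap W$, and let $z$ be the element of $\{z_1,z_2\}\setminus W$. Fix the opposed reports for $Y$ and $C$, and the reports in $R$ for $M$. We verify the two conditions of Lemma 4.3.

First, $z$ is not selected, whatever $K$ reports. To see this, start from (†) and let $M$ switch to its reports in $R$. Since $w\subseteq X\subseteq U$, the outcome stays in $U$.

Second, the outcome is $\{y\}$ if $K$ reports $y,*$. If $C$ also reported $y,*$, this would follow from Lemma 4.4 applied to $R$ with $J=C\cup K$. When $C$ switches to its opposed report, the outcome stays in $W$ by (T). Moreover, $y$ Pareto-dominates every other element of $W$: the blocks $C$ and $Y$ are indifferent within $W$, the members of $M$ have $y$ in their top classes, and $K$ strictly prefers $y$.

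Lemma 4.3, with the relation $z,y,*$, shows that $K\cup Y$ is null, contrary to our assumption.

*Step 3: counting.* There are 45 unordered pairs $\{\pi,\pi'\}$ of disjoint pairs. For each of the 15 pairs $\pi$, exactly three pairs disjoint from $\pi$ contain $\kappa(\pi)$, which also gives 45. By Step 2, for all disjoint $\pi$ and $\pi'$, *exactly one* of $\kappa(\pi)\in\pi'$ and $\kappa(\pi')\in\pi$ holds.

Number the blocks so that $\kappa(12)=3$. Then $\kappa(45)$, $\kappa(46)$, and $\kappa(56)$ lie in $\{1,2\}$. Two of them agree, so we may assume that $\kappa(45)=\kappa(46)=1$. It follows that $\kappa(13)\notin\{4,5,6\}$, that is, $\kappa(13)=2$. Hence $\kappa(56)\in\{1,3\}$, so $\kappa(56)=1$. But now $\kappa(23)$ must lie in each of $\{4,5\}$, $\{4,6\}$, and $\{5,6\}$, which is impossible. ∎

### 4.4 Four Decisive Agents

*Proof of Theorem 3.1.* Say that $i$ is *at least as strong* as $j$ if, for all $G\subseteq N\setminus\{i,j\}$, the coalition $G\cup\{i\}$ is non-null whenever $G\cup\{j\}$ is.

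Any two agents are comparable. Otherwise, there are $G,H\subseteq N\setminus\{i,j\}$ such that $G\cup\{j\}$ and $H\cup\{i\}$ are null, while $G\cup\{i\}$ and $H\cup\{j\}$ are not. Then $G\setminus H$ and $H\setminus G$ are nonempty. Apply Lemma 4.6(3) to the two null coalitions and the blocks $G\setminus H$, $\{j\}$, $H\setminus G$, and $\{i\}$. Each of the four resulting unions contains $G\cup\{i\}$ or $H\cup\{j\}$, a contradiction.

A strictly stronger agent belongs to strictly more non-null coalitions. Number the agents in nonincreasing order of this count. Then a non-null coalition stays non-null when a member is replaced by a nonmember with a smaller index.

Assume that $n\ge5$ and that $\{1,2,3,4\}$ is not decisive. Let $r$ be the least index such that $P=\{5,\dots,r\}$ is non-null. By the ordering, $P$ is a minimal non-null coalition, so $r\le7$ by Lemma 4.6(2). If $r=5$, each of the agents $1,\dots,4$ is non-null, contradicting Lemma 4.6(1). Thus $r\in\{6,7\}$.

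The pair $\{4,5\}$ is non-null. For $r=6$, this follows from the ordering. For $r=7$, the pair $\{6,7\}$ is null and all triples in $\{4,5,6,7\}$ are non-null, so it follows from Lemma 4.6(3).

By the ordering, any two of the six blocks $\{1\},\dots,\{5\},\{6,\dots,n\}$ now have a non-null union. This contradicts Lemma 4.7. ∎

*Proof of Corollary 3.2.* Under equity, all agents belong to equally many non-null coalitions. They are therefore equally strong, and whether a coalition is null depends only on its size. By Lemma 4.7, pairs are null. By Lemma 4.6(3), so are triples. This contradicts Lemma 4.6(2). ∎

### 4.5 Five Anonymous Agents

For Theorem 3.3, it suffices to treat $m=6$ and $n=5$. As in the reduction of Brandl et al. [2018], further agents are made completely indifferent, and the five agents put further alternatives in an extra last class. This preserves all three axioms.

So let $f$ be anonymous with $m=6$ and $n=5$. No pair of agents is null. Otherwise all pairs are, and Lemma 4.6(3) gives a null triple whose complement is null as well.

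For distinct $u,v\in U\subsetneq A$, say that $u$ *beats $v$ within $U$* if there are two relations, with top classes $\{u,v\}$ and $U$, such that the outcome is $\{u\}$ whenever two agents report these relations and two others have top class $\{u\}$.

Let $Q$ be a pair of alternatives. Apply Lemma 4.5 to four single agents, the elements of $A\setminus Q$ as cells, and a spectator who reports $A\setminus Q,\,Q$. By Lemma 4.4, some alternative beats two others within $A\setminus Q$. Fix such a choice and let $V(Q)\subseteq A\setminus Q$ be the pair of beaten alternatives. We will show that $V$ is an involution.

We need a variant of the collision argument. Write $A=P\cup Q\cup\{y\}$ with $P=\{a_0,a_1,a_2\}$ and $|Q|=2$. For $a\in\{a_1,a_2\}$ and $b\in Q$, let $\bar a$ and $\bar b$ denote the other elements of these pairs. There are two settings.

| Setting | Agent 3 | Agent 4 | Agent 5 | $E$ |
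|---|---|---|---|---|
| I | $P,*$ | $Q,*$ | $P\cup Q,\,y$ | $\emptyset$ |
| II | $P,*$ | $Q,P,y$ | $y,Q,P$ | $\{y\}$ |

Agents 1 and 2 will use the relations
$$\rho(b):\ \{a_0,b\}\cup E,\ \bar b,\ * \qquad\text{and}\qquad \sigma(a,b):\ \{a,b\}\cup E,\ \bar a,\ *.$$

**Lemma 4.8.** *In each setting, at least one of the following holds.*

- (a) *If agents 1 and 2 report $\rho(b)$ and $\rho(\bar b)$, the outcome lies in $\{a_0\}\cup E$.*
- (b) *For some $b\in Q$, if they report $\sigma(a_1,b)$ and $\sigma(a_2,b)$, the outcome lies in $\{b\}\cup E$.*

*Proof.* Agents 3, 4, and 5 are indifferent within $P$ and within $Q$. In Setting I, $y$ is Pareto-dominated wherever we compute the outcome below.

Suppose first that, for each $b\in Q$, agent 1 has a report that excludes $b$ when agent 2 reports $\rho(b)$. By (T), the report $A\setminus\{b\},\,b$ does so too. At that profile, $a_0$ Pareto-dominates $a_1$ and $a_2$, so the outcome lies in $\{a_0,\bar b\}\cup E$. By (T), it stays there when agent 1 switches to $\rho(\bar b)$. This holds for both choices of $b$, so anonymity gives (a).

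Otherwise, some $\bar b\in Q$ is selected whenever one of the two agents reports $\rho(\bar b)$. Let agent 1 report $\rho(\bar b)$ and agent 2 report $\sigma(a,b)$. Then $\{a_0,b\}$ dominates $\{a,\bar b\}$, since agent 1 strictly gains and everyone else is indifferent. So $a$ is not selected.

This remains true when agent 1 switches to $A\setminus\{a\},\,a$. Now $\bar a$ Pareto-dominates $a_0$ and $b$ Pareto-dominates $\bar b$, so the outcome lies in $\{\bar a,b\}\cup E$. It stays there when agent 1 switches to $\sigma(\bar a,b)$. This holds for both choices of $a$, so anonymity gives (b). ∎

Say that $y\notin Q$ *covers* the pair $Q$ if, for some $z\notin Q\cup\{y\}$, it beats both members of $Q$ within $A\setminus\{z\}$.

**Lemma 4.9.** *No member of $V(Q)$ covers $Q$.*

*Proof.* Suppose that $y\in V(Q)$ covers $Q$, with $z$ as in the definition. Let $a_0$ beat $y$ within $A\setminus Q$. Put $P=A\setminus(Q\cup\{y\})$, which contains $a_0$ and $z$, and apply Lemma 4.8 in Setting II.

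In case (a), the outcome lies in $\{a_0,y\}$. Let agents 1 and 2 switch to the relations witnessing that $a_0$ beats $y$. By (T), the outcome misses $Q$. If agents 3 and 4 both reported $a_0,*$, the outcome would be $\{a_0\}$. By (T), it therefore lies in $P$ if only agent 4 does so. Lemma 4.3, with $K=\{4\}$, $Y=\{5\}$, and the relation $Q,P,y$, shows that $\{4,5\}$ is null.

In case (b), the outcome lies in $\{b,y\}$. Let agent 3 switch to $z,y,*$. The outcome misses $P$ by (B), and $b$ Pareto-dominates $\bar b$, so it still lies in $\{b,y\}$. Let agents 1 and 2 switch to the relations witnessing that $y$ beats $b$ within $A\setminus\{z\}$. By (T), $z$ is not selected. If agent 3 reports $y,*$ instead, the outcome is $\{y\}$, because agent 5 also has top class $\{y\}$. Lemma 4.3, with $K=\{3\}$, $Y=\{4\}$, and the relation $z,y,*$, shows that $\{3,4\}$ is null.

Both cases contradict the fact that no pair of agents is null. ∎

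*Proof of Theorem 3.3.* Take a pair $Q'=\{a_1,a_2\}$ and let $Q=V(Q')$. Suppose that $V(Q)\ne Q'$. Choose $a_0\in V(Q)\setminus Q'$ and apply Lemma 4.8 in Setting I with $P=\{a_0,a_1,a_2\}$.

Now use Lemma 4.4, where $M$ consists of agent 5 and one of the agents 1 and 2. In case (a), taking $Y=\{4\}$ shows that $a_0$ beats both members of $Q$ within $P\cup Q$. In case (b), taking $Y=\{3\}$ shows that some $b\in Q$ beats both members of $Q'$ within $P\cup Q$. Thus a member of $V(Q)$ covers $Q$, or a member of $V(Q')$ covers $Q'$. Both contradict Lemma 4.9.

Hence $V(V(Q'))=Q'$ for all $Q'$. So $V$ is an involution without fixed points on the set of pairs of alternatives. This is impossible, because there are 15 pairs. ∎

## 5 Conclusion

The conflict identified by Brandl et al. [2018] depends very little on the agents' ability to compare probabilities. If only Kelly-manipulations are ruled out, efficiency still excludes anonymity from five agents on when $m\ge6$. It also makes four agents decisive when $m\ge9$. Neither number of agents can be reduced.

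We leave open whether Theorem 3.1 holds for $5\le m\le8$ and whether five agents can be treated equitably for all $m$. Our proofs use profiles that need not arise from assignment problems, so they do not settle the question of Brandl et al. about that domain.

## A Proof of Theorem 3.4

We define an efficient outcome $F(R)$ and let $f(R)$ be the uniform lottery on it. It suffices to treat $n\in\{4,5\}$, since smaller electorates can be filled up with indifferent agents.

### A.1 The Common Part

Let $T_i$ be the top class of agent $i$. We say that $i$ *approves* its elements. Write $\max_i(X)$ for the set of his best alternatives in $X$. For distinct $i$ and $l$, put
$$C_l=\bigcap_{j\ne l}T_j,\qquad D_{il}=\bigcap_{j\notin\{i,l\}}T_j .$$
A profile is *divided* if all sets $C_l$ are empty. On the other profiles, define $F$ as follows.

- **(A1)** If $\bigcap_iT_i\neq\emptyset$, select this set.
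- **(A2)** Otherwise, if at least two sets $C_l$ are nonempty, select $\bigcup_l\max_l(C_l)$.
- **(A3)** If only $C_l$ is nonempty, select $\max_l(C_l)\cup\bigcup_{i\ne l}\max_i(\max_l(D_{il}))$.

On divided profiles, we will ensure three properties.

- **(P1)** $F(R)$ is efficient and meets every $T_i$.
- **(P2)** If $D_{il}\neq\emptyset$, then $F(R)$ meets $\max_l(D_{il})$ or some $D_{ij}$ with $j\notin\{i,l\}$.
- **(P3)** If $D_{il}=\emptyset$ for all $l$, and some report of $i$ yields an outcome in $T_i$, then $F(R)\subseteq T_i$.

**Lemma A.1.** *Every such $F$ is efficient and Kelly-strategyproof.*

*Proof. Efficiency.* Case (A1) is clear. In the other two cases, let $p$ have support $F(R)$ and let $q\succsim_i^{SD}p$ for all $i$. We show that no agent strictly gains.

In (A2), $\sum_iq(T_i)\ge n-1$ forces $q(C_l)=p(C_l)$ for all $l$. Agent $l$ approves all the other sets $C_j$, and on $C_l$ the lottery $p$ already uses his best alternatives.

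In (A3), agent $l$ strictly prefers every selected alternative outside $C_l$ to all of $C_l$. Hence $q(C_l)\le p(C_l)$. On the other hand,
$$n-2+p(C_l)=\sum_{i\ne l}p(T_i)\le\sum_{i\ne l}q(T_i)\le n-2+q(C_l).$$
So equality holds throughout, and $q$ gives the same probability as $p$ to $C_l$ and to each $D_{il}\setminus C_l$. On these sets, $p$ uses only the best alternatives of $l$, so $q$ must do the same. Subject to this, $p$ uses the best alternatives of $i$ on $D_{il}\setminus C_l$, the only one of these sets that $i$ does not approve.

*Kelly-strategyproofness.* Let agent $i$ deviate from $R$ to $R'$. The sets $C_i$ and $D_{il}$ do not depend on his report.

Suppose first that $C_i\neq\emptyset$. Then $F(R')$ meets $C_i$ and lies in $\bigcup_lD_{il}$. If $T_i$ meets $C_i$, then $F(R)\subseteq T_i$ and he cannot gain. Otherwise, take $c\in\max_i(C_i)$. If $F(R)$ contains an alternative better than $c$, then $F(R')\not\succ_iF(R)$. If it does not, then $R$ falls under (A3) with $l=i$, we have $F(R)=\max_i(C_i)$, and no $D_{ij}$ contains anything better than $c$. Again he cannot gain.

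Now suppose that $C_i=\emptyset$. Then $F(R)$ meets $T_i$, so a manipulation requires $F(R')\subseteq T_i$ and $F(R)\not\subseteq T_i$. For this $i$, the conclusion of (P2) holds at $R'$ even if $R'$ is not divided: either the outcome meets some $C_j\subseteq D_{ij}$ with $j\notin\{i,l\}$, or (A3) applies with $l$. There are three possibilities for $R$.

- Under (A2), $F(R)\subseteq T_i$.
- Under (A3), $F(R)\not\subseteq T_i$ means that $T_i$ misses $\max_l(D_{il})$. Also $T_i\cap D_{ij}=C_j=\emptyset$ for $j\notin\{i,l\}$. So $F(R')\not\subseteq T_i$ by (P2).
- If $R$ is divided, $T_i$ misses every $D_{il}$. If one of these sets is nonempty, (P2) gives $F(R')\not\subseteq T_i$. Otherwise (P3) applies. ∎

On divided profiles we use the following procedure. Choose a lottery $p$, the *plan*, with $p(T_i)>0$ for all $i$. Call $q$ *feasible* if $q(T_i)\ge p(T_i)$ for all $i$. Choose utility functions $u_i$ representing the preferences. Over the feasible lotteries, maximize either the sum of expected utilities or, lexicographically, the sums over the parts of an ordered partition of $N$. Let $F(R)$ be the union of the supports of the maximizers.

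The maximizers form a convex set, so one of them has support $F(R)$. A lottery dominating it would be feasible and better. Thus (P1) holds.

Call $u_i$ and $u_l$ *balanced* if $u_i+u_l$ is constant on the alternatives that are Pareto-optimal within $D_{il}$. Agents $i$ and $l$ rank these alternatives in opposite orders, so balanced utilities exist. For balanced utilities, the maximizers of $u_i+u_l$ on $D_{il}$ meet both $\max_i(D_{il})$ and $\max_l(D_{il})$.

### A.2 Four Agents

In a divided profile with $n=4$, no alternative has more than two approvals. Join $j$ and $k$ by an edge if $T_j\cap T_k\ne\emptyset$, and identify the edge with this set. For $N=\{i,j,k,l\}$, property (P2) says: if $jk$ is an edge, the outcome meets $\max_l(T_j\cap T_k)$, or $lj$, or $lk$.

We define $F$ on one profile from each orbit under renamings of agents and alternatives, and transport it to the rest of the orbit. This yields an anonymous and neutral rule, provided that the outcome is invariant under the automorphisms of the chosen profile.

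The numbers $p(T_i)$ below are invariant. We maximize the sum of utilities and use only invariant utility profiles. These form a nonempty convex set. Moreover, averaging shows that every nonempty convex set of utility profiles preserved by the automorphisms contains an invariant one.

*Case 1: there is no perfect matching.* The edges, if any, form a star or a triangle. Let the plan give equal probability to each edge and to the top class of each isolated agent.

Every feasible lottery gives these sets the same probabilities. For a star, the top classes of the three agents other than the center are disjoint and carry all the probability, and the constraint of the center then forces the edges. For a triangle, three agents need probability $1/2$ each from a total of $3/4$.

If $l$ is not isolated, each edge at $l$ meets the edge $jk$ in an agent, so (P2) holds. If $l$ is the only isolated agent, scale $u_l$ so that only his best alternatives are used on each edge. If exactly two agents are isolated, choose balanced utilities for them. In each case (P2) follows.

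*Case 2: there is a perfect matching.* Let the plan give probability $1/2$ to each edge of one. A lottery is then feasible exactly if it is supported on edges and gives equal probability to complementary edges. The outcome therefore consists of the welfare-maximizing alternatives on the edges of all perfect matchings of maximal welfare.

If two matchings are maximal for some invariant utility profile, use that profile. The outcome then meets two edges at every agent, which gives (P2).

Otherwise, by continuity and convexity, the same matching is the unique maximal one for all invariant utility profiles. It is preserved by the automorphisms. Choose invariant utilities that are balanced for both of its pairs. If $l$ is matched to $j$ or $k$, then (P2) is immediate. If $l$ is matched to $i$, it follows from balancedness.

Finally, consider (P3). Its hypothesis and (P1) imply that the other three top classes are pairwise disjoint and all meet $T_i$. Case 1 then gives $F(R)\subseteq T_i$. This proves part (1).

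### A.3 Five Agents

In a divided profile with $n=5$, no alternative has more than three approvals. A *triple* is a set of three agents who approve a common alternative. The nonempty sets $D_{il}$ are pairwise disjoint and correspond to the triples. Two agents are *neighbors* if their top classes meet. An agent is *central* if he belongs to every triple and has four neighbors.

The *hub* is the central agent with the smallest index. If there is neither a central agent nor a triple, the hub is the first agent with three neighbors. In the remaining cases there is no hub.

Let $\nu$ be a lottery that gives positive probability to every top class. If the hub is central, choose $\nu$ inside his top class.

*Profiles without triples.* If the hub has three neighbors, the plan gives probability $3/10$ to the intersection of his top class with that of each neighbor, and $1/10$ to the top class of the remaining agent. Otherwise the plan is $\nu$. Maximize the sum of arbitrary utilities representing the preferences.

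*Profiles with triples.* Let $\mu$ be a lottery on $\bigcup D_{il}$ that gives distinct total probabilities to distinct collections of nonempty sets $D_{il}$. In particular, each of them has positive probability. For a lottery $q$, put $d_i(q)=\sum_{l\ne i}q(D_{il})$.

The plan is $(1-\varepsilon)\mu+\varepsilon\nu$. If every agent belongs to a triple, take $\varepsilon=0$. Then only alternatives with three approvals are selected. Otherwise take $\varepsilon>0$ small.

A feasible $q$ has $\sum_iq(T_i)\ge3(1-\varepsilon)$, so it puts probability at most $3\varepsilon$ outside $\bigcup D_{il}$. Also $q(T_i)\ge(1-\varepsilon)\mu(T_i)$ and $\sum_iq(T_i)\le3=\sum_i\mu(T_i)$. Hence $d_i(q)\to d_i(\mu)$ uniformly over feasible $q$ as $\varepsilon\to0$. We choose $\varepsilon$ so that every feasible $q$ inherits all strict inequalities of the form $d_i(\mu)>0$ or $d_i(\mu)>d_l(\mu)$.

Call $\{i,l\}$ *isolated* if $D_{il}$ is nonempty and is the only nonempty set among those with an index $i$ or $l$. For nonempty $D_{il}$, this is equivalent to $d_i(\mu)=d_l(\mu)$. Maximize the utilities lexicographically in nonincreasing order of $d_i(\mu)$, treating each isolated pair as one part with balanced utilities.

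*Verification of (P2).* Let $D_{il}\neq\emptyset$ and let $q$ be a maximizer with support $F(R)$. Then $d_i(q)>0$. If $F(R)$ misses every $D_{ij}$ with $j\ne l$, then $0<q(D_{il})=d_i(q)\le d_l(q)$, so $d_i(\mu)\le d_l(\mu)$.

Moving probability within $D_{il}$ preserves feasibility and affects only $i$ and $l$. If $d_i(\mu)<d_l(\mu)$, agent $l$ precedes $i$, so $q$ uses $\max_l(D_{il})$. If the two are equal, the pair is isolated, and $F(R)$ meets $\max_l(D_{il})$ by balancedness.

*Verification of (P3).* The plans have two consequences. If the hub is central, the outcome lies in his top class. For any hub and each of his neighbors, the outcome contains an alternative that both approve.

Let all sets $D_{il}$ be empty for agent $i$, and suppose that he deviates to $R'$ with $F(R')\subseteq T_i$ while $F(R)\not\subseteq T_i$. The profile $R'$ is divided, and every triple of $R$ or $R'$ contains $i$. By (P1) at $R'$, agent $i$ is central in $R$.

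Since $F(R)\not\subseteq T_i$, the hub of $R$ is some $j<i$, and not every agent belongs to a triple of $R$. Name the other agents $k,l,h$ so that $h$ belongs to no triple of $R$. All triples of $R$ contain $j$, so $F(R')\subseteq T_i$ implies the following.

> (‡) No alternative in $F(R')$ is approved by two of $k,l,h$, or by both $j$ and $h$.

If some triple of $R'$ omitted $j$, we would have $d_j(\mu)>0$ at $R'$. An alternative approved by two of $k,l,h$ would then be selected, contradicting (‡). So $j$ belongs to every triple of $R'$, and he is a neighbor of $k$, $l$, and $h$.

If $i$ and $j$ are neighbors in $R'$, then $j$ is central. If they are not, there are no triples, $i$ is not central, and $j$ has three neighbors. In both cases $R'$ has a hub, and it is not $i$ because $j<i$.

If this hub is $j$, an alternative approved by $j$ and $h$ is selected. If it is one of $k,l,h$, he has a neighbor among the other two, and an alternative approved by both is selected. Each case contradicts (‡), which proves (P3).

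Finally, suppose three agents have top class $\{a\}$ and the other two have top class $\{b\}$. This profile is divided, so $b$ is selected. Hence no three agents are decisive, which proves part (2). ∎
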